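\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[hmargin={26mm,26mm},vmargin={20mm,25mm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Pursuit along Closed Paths:\\ A Shape-Independent Convergence Rate for Convex Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pursuer heads straight at an evader that runs around a closed path, and the ratio of their speeds is a constant $n\in(0,1)$. For an elliptical path, Yoshihara proved that there is a unique periodic pursuit curve and that it attracts every persistently evading solution. We extend this theorem and make it quantitative. First, for every locally injective closed rectifiable path in $\mathbb{R}^N$, all pursuit curves, continued through any captures, converge exponentially to a unique periodic one. The remaining results concern planar convex paths, with no smoothness or symmetry assumed. Second, a pursuer starting strictly inside the path never captures the evader. The least separation along the periodic curve is comparable to $w^{1+n}/D^{n}$, with constants depending only on $n$, where $w$ and $D$ are the width and the diameter of the path. Third, $k$ laps multiply the distance between two pursuers starting inside the path by at most $6\exp(-kn\sqrt{1-n^2}/16)$. This exponent is optimal up to an absolute factor, and no shape-independent rate exists without convexity. Fourth, we bound each Floquet multiplier explicitly and show that, among convex paths, only circles maximize their product.
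\end{abstract}

\section{Introduction}\label{sec:intro}
Heading straight at the target is the simplest guidance law, and the curves it produces have been studied since Bouguer solved the case of a target on a line \cite{Bouguer}; see \cite{Bernhart,Barton} for the history. When the target is the faster player and keeps running around a closed path, the natural questions are whether the pursuer settles on a closed curve, how fast it does so, and how near it comes to the target.

We work under the classical assumptions:
\begin{enumerate}
\item The evader runs around a given closed path without stopping or reversing.
\item The pursuer always moves toward the present position of the evader.
\item The pursuer's speed is $n$ times the evader's, where $0<n<1$ is fixed.
\end{enumerate}
For a circle the limit curve is the concentric circle scaled by $n$, as found by Hathaway \cite{Hathaway}. The work closest to ours is that of Yoshihara \cite{Yoshihara} on the ellipse. It shows that there is a unique periodic solution, which attracts every solution whose separation from the evader stays bounded away from zero \cite[Theorem~11]{Yoshihara}. It also shows that the Floquet multipliers have modulus less than one and expresses their product as an integral \cite[Proposition~12]{Yoshihara}. No explicit rate of convergence is obtained. The proofs use the central symmetry and the quadratic equation of the ellipse. The extension to other closed paths and an explicit lower bound for the separation are posed as open problems in \cite[Section~7]{Yoshihara}.

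Some qualitative facts follow from general theory. The distance between two pursuers never increases, by convexity of the distance function; see Jun \cite{Jun} and \cite[Lemma~9]{Yoshihara}. The relative position of the players obeys a periodically forced subgradient equation. Hence convergence to \emph{some} periodic solution is an instance of a theorem of Baillon and Haraux \cite{BH}. The same type of equation describes Coulomb friction on a shaken plane, for which Zubelevich proved the existence of a periodic solution \cite{Zubelevich}. These general results give neither uniqueness of the periodic solution, nor a rate, nor a bound on the separation.

Let $L$ be the length of the path, let the evader have unit speed, and put
\[
\nu:=\sqrt{1-n^2}.
\]
Our main results are as follows. In (B)--(D) the path is the boundary of an arbitrary planar convex body $K$, of minimal width $w$ and diameter $D$.
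\begin{enumerate}
\item[(A)] For every locally injective closed rectifiable path in $\mathbb{R}^N$ there is a unique $L$-periodic pursuit curve. Every pursuit curve converges to it exponentially, uniformly for bounded initial data (Theorem~\ref{thm:general}). Here pursuit curves are continued through captures.
\item[(B)] There is no capture from the interior of $K$ (Proposition~\ref{prop:nocapture}). The least separation $r^*$ along the periodic curve satisfies
\[
\frac{n(1-n)}{256}\,\frac{w^{1+n}}{D^{n}}\le r^*\le\frac{1520}{\nu^{6}}\,\frac{w^{1+n}}{D^{n}}
\]
(Theorem~\ref{thm:separation}). For an ellipse with semi-axes $a\ge b$ and fixed $n$, the order of $r^*$ is thus $b^{1+n}/a^n$.
\item[(C)] Any two pursuers starting in $K$ satisfy
\[
|\bP_1(t)-\bP_2(t)|\le 6\exp\Bigl(-\frac{n\nu}{16}\,\frac{t}{L}\Bigr)|\bP_1(0)-\bP_2(0)|\qquad(t\ge0)
\]
(Theorem~\ref{thm:rate}). The order $n\nu$ of the exponent cannot be improved. No shape-independent rate holds for non-convex paths, even analytic star-shaped ones (Proposition~\ref{prop:sharp}).
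\item[(D)] Both Floquet multipliers over one lap have modulus at most $e^{-\Lambda_0}$, where $\Lambda_0=\min\{\pi n/2,\,2\pi\nu/(1+n)\}$. Their product is at most $e^{-2\pi n/\nu}$, with equality only for circles (Theorem~\ref{thm:floquet}). For every $n$, the exponent $\Lambda_0$ is within a factor $2\sqrt5$ of the best possible one (Proposition~\ref{prop:sharp}).
\end{enumerate}

Result (C) is the central one. Its difficulty is that a perturbation along the line of sight is not damped at all, so all contraction must come from the turning of that line. We show that the total damping of any perturbation controls a single integral along the pursuit curve (Lemma~\ref{lem:damping}). We then show that this integral grows by an amount of order at least $\nu$ per lap (Lemma~\ref{lem:growth}). Both steps use the sign of the curvature but no pointwise bound on its size. The lower bound in (B) comes from a quantity that is conserved in Bouguer's problem and turns out to be monotone on convex paths.

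Section~\ref{sec:form} defines pursuit curves and Section~\ref{sec:system} derives the equations. The proofs of (A)--(D) occupy Section~\ref{sec:analysis}. Section~\ref{sec:comparison} compares the bounds with the numerical values in \cite{Yoshihara}.

\section{Formulation}\label{sec:form}
The pursuer's track does not depend on the parametrization of the evader's path \cite[Section~2]{Yoshihara}, so we use arc length as time. A dot denotes $d/dt$, and $0<n<1$ throughout.

\begin{definition}
A \emph{closed path} of length $L$ is a locally injective, $L$-periodic Lipschitz map $\bE:\mathbb{R}\to\mathbb{R}^N$ with $|\dot\bE|=1$ almost everywhere. It is \emph{convex} if $N=2$ and $\bE$ runs once per period, counterclockwise, around the boundary of a compact convex set with non-empty interior. An \emph{oval} is a smooth convex path with positive curvature.
\end{definition}

We write $K$ for the convex hull of the path and $D$ for its diameter, so that $D\le L/2$. For a convex path, $w$ is the minimal width of $K$.

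\begin{definition}
Let $\bE$ be any continuous curve. A \emph{pursuit curve} for $\bE$ is an $n$-Lipschitz curve $\bP$ such that
\begin{equation}\label{eq:pursuit}
\dot\bP=n\bu,\qquad \bu:=\frac{\bE-\bP}{\rho},\qquad\rho:=|\bE-\bP|,
\end{equation}
on the open set of times where $\rho>0$. A time at which $\rho=0$ is a \emph{capture}.
\end{definition}

Up to the first capture this is the classical solution. The following lemma is standard for monotone differential inclusions, and we include its short proof.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[\textup{(a)}] For continuous $\bE$, every initial point determines a unique pursuit curve for all later times. If $\bP_1,\bP_2$ are pursuit curves for $\bE_1,\bE_2$ and $t\ge t_0$, then
\begin{equation}\label{eq:stable}
|\bP_1(t)-\bP_2(t)|^2\le|\bP_1(t_0)-\bP_2(t_0)|^2+4n(t-t_0)\sup|\bE_1-\bE_2|.
\end{equation}
In particular, the distance between two pursuers of one evader is non-increasing.
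\item[\textup{(b)}] For a closed path, $\eta:=\dist(\bP,K)$ satisfies $\eta(t)\le\eta(0)e^{\eta(0)/D}e^{-2nt/L}$ for $t\ge0$. In particular, $K$ is forward invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The solutions of $\dot\bP=n(\bE-\bP)/\sqrt{\rho^2+\varepsilon^2}$ are $n$-Lipschitz. A subsequence converges locally uniformly as $\varepsilon\to0$, and the limit is a pursuit curve.

Put $\bR_j=\bE_j-\bP_j$. Almost everywhere, $\dot\bP_j=n\bv_j$ with $|\bv_j|\le1$ and $\langle\bv_j,\bR_j\rangle=|\bR_j|$. Hence $\langle\bv_1-\bv_2,\bR_1-\bR_2\rangle\ge0$, and
\[
\frac{d}{dt}|\bP_1-\bP_2|^2\le2n\langle\bv_1-\bv_2,\bE_1-\bE_2\rangle\le4n|\bE_1-\bE_2|.
\]
This gives \eqref{eq:stable} and uniqueness.

(b) Where $\eta>0$, let $\bp$ be the point of $K$ nearest to $\bP$. Then $\langle\bP-\bp,\bE-\bp\rangle\le0$, so
\[
\dot\eta=\frac{n\langle\bP-\bp,\bE-\bP\rangle}{\eta\rho}\le-\frac{n\eta}{\rho}\le-\frac{n\eta}{\eta+D}.
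\]
Thus $\eta$ is non-increasing. While it is positive, $\log\eta+\eta/D$ has derivative at most $-n/D\le-2n/L$.
\end{proof}

Every convex path is a uniform limit of ovals of the same length. To obtain them, approximate $K$ in the Hausdorff metric by smooth bodies of positive curvature \cite[Section~3.4]{Schneider}, rescale these to perimeter $L$, and parametrize their boundaries by arc length. Widths and diameters converge, and pursuit curves converge by \eqref{eq:stable}. We will therefore prove estimates for ovals, with constants independent of the curvature, and pass to the limit.

\section{Derivation of the Dynamical System}\label{sec:system}
\subsection{The dynamical system}
Let $\bE$ be an oval in $\mathbb{R}^2=\mathbb{C}$, let $\bP(0)\in\inte K$, and consider times before any capture. As in \cite{Yoshihara}, write
\[
\dot\bE=e^{i\varphi},\qquad\bu=e^{i\theta},\qquad\zeta:=\varphi-\theta,
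\]
and let $\kappa:=\dot\varphi>0$ be the curvature. Differentiation of $\bE-\bP=\rho e^{i\theta}$ gives
\begin{equation}\label{eq:system}
\dot\rho=\cos\zeta-n,\qquad\dot\theta=\frac{\sin\zeta}{\rho},\qquad\dot\zeta=\kappa-\frac{\sin\zeta}{\rho}.
\end{equation}

Let $h$ and $g\ge0$ be the heights of $\bP$ and $\bE$ above a fixed supporting line of $K$. Then $\dot h=n(g-h)/\rho\ge-nh/\rho$, so $h$ stays positive. Hence $\bP$ stays in $\inte K$. The height of $\bP$ above the tangent line at $\bE$ is $\rho\sin\zeta$. We may therefore choose the continuous angles so that
\[
0<\zeta<\pi,
\]
and $\theta$ is strictly increasing. Note also that $\rho\le D$ and $\varphi(t+L)=\varphi(t)+2\pi$.

We use three auxiliary quantities:
\[
Z:=\rho(\cos\zeta+n),\qquad J:=\rho\sin\zeta\,\cot^n\frac\zeta2,\qquad S(t):=\int_0^t\frac{\sin^2\zeta}{\rho}\,dt'=\int_0^t\rho\,\dot\theta^2\,dt'.
\]
By \eqref{eq:system},
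\begin{equation}\label{eq:identities}
\dot Z=\nu^2-\kappa\rho\sin\zeta,\qquad
\frac{\dot J}{J}=\frac{\kappa\dot\rho}{\sin\zeta},\qquad
\frac{d}{dt}\cos\zeta=\dot S-\kappa\sin\zeta .
\end{equation}
For $\kappa=0$, the first two identities are the classical integrals of Bouguer's problem.

\subsection{The variational equation}
For any continuous $\bE$, the flow of \eqref{eq:pursuit} is continuously differentiable in the initial point as long as $\rho>0$. Its derivative is governed by
\begin{equation}\label{eq:var}
\dot\delta=-\frac n\rho\bigl(\delta-\langle\delta,\bu\rangle\bu\bigr).
\end{equation}
For an oval and $\delta\ne0$, write $\delta=|\delta|e^{i(\theta-\psi)}$, so that $\psi$ is the angle from $\delta$ to the line of sight. In these Pr\"ufer-type coordinates \eqref{eq:var} becomes
\begin{equation}\label{eq:polar}
\rho\dot\psi=\sin\zeta-n\sin\psi\cos\psi,\qquad
|\delta(t)|=|\delta(0)|e^{-nQ(t)},\qquad Q(t):=\int_0^t\frac{\sin^2\psi}{\rho}\,dt'.
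\end{equation}
In particular $\dot\psi>0$ whenever $\sin\psi\cos\psi\le0$. Thus $\psi$ crosses multiples of $\pi/2$ only upwards.

Every half-turn of $\psi$ costs a fixed amount of damping. Indeed, $1/\rho\ge\dot\psi/(1-n\sin\psi\cos\psi)$ by \eqref{eq:polar}. If $\psi(t_2)-\psi(t_1)\ge\pi$, it follows that
\begin{equation}\label{eq:halfturn}
\int_{t_1}^{t_2}\frac{\sin^{2k}\psi}{\rho}\,dt\ge\int_0^\pi\frac{\sin^{2k}x\,dx}{1-n\sin x\cos x}\ge\int_0^\pi\sin^{2k}x\,dx=
\begin{cases}\pi/2,&k=1,\\3\pi/8,&k=2.\end{cases}
\end{equation}
The second inequality is obtained by pairing $x$ with $\pi-x$.

\section{Analysis of the Dynamical System}\label{sec:analysis}

\subsection{No Capture from Inside a Convex Path}

\begin{proposition}[explicit separation]\label{prop:nocapture}
Let $\bE$ be a convex path and $\bP(0)\in K$. Put $r(H):=(1-n)D\,(H/4D)^{1+n}$. Then
\begin{align}
\rho(t)&\ge r\bigl(\min\{\dist(\bP(0),\partial K),\,nw/4\}\bigr)&&(t\ge0),\label{eq:sep1}\\
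\rho(t)&\ge r(nw/4)\ge\frac{n(1-n)}{256}\,\frac{w^{1+n}}{D^n}&&(t\ge L).\label{eq:sep2}
\end{align}
In particular, no capture occurs if $\bP(0)\in\inte K$.
\end{proposition}

\begin{proof}
The last inequality in \eqref{eq:sep2} holds because $(n/16)^n$ decreases on $(0,1]$ and is therefore at least $1/16$. By \eqref{eq:stable} we may assume that $\bE$ is an oval and $\bP(0)\in\inte K$. It suffices to prove the bounds at a time $t_1$ that precedes any capture, because \eqref{eq:sep1} then excludes a first capture.

Choose coordinates in which the tangent line at $\bE(t_1)$ is the real axis and $\varphi(t_1)=0$. The heights $h,g$ of $\bP,\bE$ above this line satisfy
\[
\dot h=n\sin\theta,\qquad\dot g=\sin\varphi,\qquad g-h=\rho\sin\theta,\qquad g\ge0=g(t_1).
\]
We have $\theta(t_1)\in(-\pi,0)$. Let $t_0$ be the first time in $[0,t_1]$ with $\theta\ge-\pi$, and put $H:=h(t_0)\le D$.

\textbf{Step 1: a monotone quantity.} On $(t_0,t_1]$ we have $-\pi<\theta<\varphi\le0$. Put $\alpha:=\theta+\pi\in(0,\pi)$ and
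\[
F:=(h-ng)\tan^n\frac\alpha2 .
\]
Since $h-ng\ge h-g=\rho\sin\alpha>0$ and $\dot\alpha=\sin\zeta/\rho$,
\[
\frac{\dot F}{n\tan^n(\alpha/2)}=\sin\theta-\sin\varphi+\frac{h-ng}{\sin\alpha}\,\dot\alpha
\ge\sin|\varphi|+\sin\zeta-\sin(|\varphi|+\zeta)\ge0 .
\]
At $t_1$ we have $F=2\rho\sin^{1+n}(\alpha/2)\cos^{1-n}(\alpha/2)\le2\rho$. Using $g\le h$, we conclude that
\begin{equation}\label{eq:F}
2\rho(t_1)\ge(1-n)\,h(t)\tan^n\frac{\alpha(t)}2\qquad(t_0<t\le t_1).
\end{equation}

\textbf{Step 2: $\rho(t_1)\ge r(H)$.} If $h(t_1)\ge H/2$, then $\rho(t_1)\ge H/2\ge r(H)$. Otherwise choose $t\in(t_0,t_1)$ with $h(t)=H/2$.

Suppose first that $\alpha(t)\le\pi/2$. On $[t_0,t]$ the pursuer's velocity makes an angle at most $\alpha(t)$ with the negative real axis, and so does the chord $\bP(t)-\bP(t_0)$. This chord has length at most $D$ and descends by $H/2$. Hence
\[
\tan\frac{\alpha(t)}2\ge\frac{\sin\alpha(t)}2\ge\frac H{4D}.
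\]
If $\alpha(t)>\pi/2$, then $\tan(\alpha(t)/2)>1>H/4D$. In both cases \eqref{eq:F} gives $\rho(t_1)\ge r(H)$.

\textbf{Step 3: the size of $H$.} If $\theta(0)\ge-2\pi$, then $h$ is non-decreasing on $[0,t_0]$. In this case $H\ge h(0)\ge\dist(\bP(0),\partial K)$.

Now let $\theta(0)<-2\pi$. This always holds when $t_1\ge L$, since then $\theta(0)<\varphi(0)\le-2\pi$. It remains to show that $H\ge nw/4$ in this case.

Define $t_-$ by $\theta(t_-)=-2\pi$. On $[t_-,t_0]$ we have $g\ge h$ and $h\le H$, and at both endpoints $g=h\le H$. Moreover $\varphi(t_-)<-\pi<\varphi(t_0)$. So during this interval the evader passes the highest point of $K$, whose height $W$ is at least $w$. For each $y\in(H,W)$ it therefore traverses the whole arc of $\partial K$ at height $\ge y$.

The convex hull of that arc contains the image of $K$ under the homothety of ratio $1-y/W$ centered at the highest point. Hence the arc has diameter, and so length, at least $(1-y/W)D$. Consequently
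\[
H\ge n\int_{t_-}^{t_0}\frac{g-h}{\rho}\,dt\ge\frac nD\int_{t_-}^{t_0}(g-H)_+\,dt
\ge n\int_H^W\Bigl(1-\frac yW\Bigr)dy\ge\frac n2(W-2H).
\]
Thus $H\ge nW/(2+2n)\ge nw/4$.
\end{proof}

\begin{remark}\label{rem:boundary}
Suppose that $K$ is strictly convex and $\bP(0)\in\partial K\setminus\{\bE(0)\}$. The initial velocity then points at an interior point, so the pursuer enters $\inte K$ at once and no capture occurs. This contains \cite[Proposition~6]{Yoshihara}. On a polygon, by contrast, a pursuer placed just ahead of the evader on the same side meets it head-on.
\end{remark}

\subsection{Periodic Solution}

\subsubsection{Existence, uniqueness and global attractivity}

\begin{theorem}[arbitrary closed paths]\label{thm:general}
Let $\bE$ be a closed path in $\mathbb{R}^N$ and $0<n<1$. There is exactly one $L$-periodic pursuit curve $\bP^*$, and it lies in $K$. There are $c\in(0,1)$ and $\varepsilon>0$, depending on $\bE$ and $n$, such that for every pursuit curve $\bP$ the distance $\Delta:=|\bP-\bP^*|$ satisfies
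\begin{equation}\label{eq:general}
\Delta(t+2L)\le\Delta(t)-c\min\{\Delta(t),\varepsilon\}.
\end{equation}
Hence $\Delta\to0$ exponentially, uniformly for $\bP(0)$ in any bounded set.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, $\bP(0)\mapsto\bP(L)$ is a continuous self-map of $K$. Brouwer's theorem gives an $L$-periodic pursuit curve $\bP^*$ in $K$. We mark the quantities belonging to it with a star.

\textbf{Step 1: the line of sight turns somewhere.} The open set $U=\{\rho^*>0\}$ is non-empty, because $\bP^*$ is $n$-Lipschitz and $\bE$ is not. Suppose that $\bu^*$ is constant on a component of $U$. This component is not $\mathbb{R}$, since $\bP^*$ is bounded. By periodicity it is a bounded interval, and $\rho^*$ vanishes at both of its ends.

On this interval $\bE=\bP^*+\rho^*\bu^*$ moves along a line, and it does so monotonically by local injectivity. Then $\dot\rho^*$ equals one of the non-zero constants $\pm1-n$ almost everywhere, a contradiction. So there is an interval $[t_1,t_2]\subset U$ of length at most $L$ on which $\bu^*$ is not constant.

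\textbf{Step 2: local contraction.} The map $\Phi:\bP(t_1)\mapsto\bP(t_2)$ is differentiable at $\bP^*(t_1)$, with derivative $\delta(t_1)\mapsto\delta(t_2)$. By \eqref{eq:var},
\[
\frac d{dt}|\delta|^2=-\frac{2n}{\rho^*}\bigl|\delta-\langle\delta,\bu^*\rangle\bu^*\bigr|^2 .
\]
If $|\delta(t_2)|=|\delta(t_1)|\ne0$, then $\delta$ is always parallel to $\bu^*$. It is then constant by \eqref{eq:var}, and so is $\bu^*$. Hence the derivative of $\Phi$ has norm less than $1$. For suitable $c$ and $\varepsilon$ we get $\Delta(t_2)\le(1-c)\Delta(t_1)$ whenever $\Delta(t_1)\le\varepsilon$.

\textbf{Step 3: global contraction.} If $\Delta(t_1)>\varepsilon$, let $\bp$ be the point at distance $\varepsilon$ from $\bP^*(t_1)$ on the segment to $\bP(t_1)$. Since $\Phi$ is $1$-Lipschitz,
\[
\Delta(t_2)\le|\bP(t_1)-\bp|+|\Phi(\bp)-\bP^*(t_2)|\le\Delta(t_1)-c\varepsilon .
\]
Every interval of length $2L$ contains a translate of $[t_1,t_2]$ by a multiple of $L$. Since $\Delta$ is non-increasing and $x\mapsto x-c\min\{x,\varepsilon\}$ is increasing, \eqref{eq:general} follows.

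If $\Delta(0)\le\Delta_0$ with $\Delta_0\ge\varepsilon$, then \eqref{eq:general} gives $\Delta(t+2L)\le(1-c\varepsilon/\Delta_0)\Delta(t)$. This proves exponential convergence, and with it the uniqueness of $\bP^*$.
\end{proof}

Put $r^*:=\min\rho^*$. If $r^*>0$, let $M:\delta(0)\mapsto\delta(L)$ be the monodromy matrix of \eqref{eq:var} along $\bP^*$.

\begin{corollary}\label{cor:continuity}
Let closed paths $\bE_j$ of length $L$ converge uniformly to a curve $\bE$ that has exactly one $L$-periodic pursuit curve $\bP^*$. Then $\bP_j^*\to\bP^*$ uniformly. If $r^*>0$, then also $M_j\to M$.
\end{corollary}

\begin{proof}
The points $\bP_j^*(0)$ are bounded. Along any subsequence on which they converge, \eqref{eq:stable} shows that $\bP^*_j$ converges uniformly to an $L$-periodic pursuit curve for $\bE$, which must be $\bP^*$. If $r^*>0$, the coefficients of \eqref{eq:var} converge uniformly as well.
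\end{proof}

\subsubsection{The least separation}
For a convex path, $r^*>0$ by \eqref{eq:sep2}. For an oval, Remark~\ref{rem:boundary} and periodicity then place $\bP^*$ in $\inte K$, so Section~\ref{sec:system} applies to it. Along $\bP^*$ the angle $\zeta$ is $L$-periodic and $\theta$ increases strictly, by $2\pi$ per lap. Thus $\bP^*$ is itself a positively oriented convex curve. We write $\oint$ for an integral over one period.

\begin{theorem}[order of the least separation]\label{thm:separation}
For every convex path and $0<n<1$,
\[
\frac{n(1-n)}{256}\,\frac{w^{1+n}}{D^{n}}\le r^*\le\frac{1520}{\nu^{6}}\,\frac{w^{1+n}}{D^{n}} .
\]
Every pursuit curve, wherever it starts, satisfies $\liminf_{t\to\infty}\rho(t)=r^*$.
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:sep2}, and the last assertion follows from Theorem~\ref{thm:general}. For the upper bound we may assume, by Corollary~\ref{cor:continuity}, that $\bE$ is an oval. We work along $\bP=\bP^*$ and put $\bar\rho:=\max\rho$. Integration of the first identity in \eqref{eq:identities} gives $\nu^2L\le2\pi\bar\rho$, so
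\begin{equation}\label{eq:rhomax}
\bar\rho\ge\nu^2D/\pi .
\end{equation}

Next we use the classical formula for the area swept by a tangent segment (see \cite{AM}). With $\bR=\bE-\bP$ we have $\det(\bR,\dot\bP)=0$. Integration by parts therefore gives
\[
\oint\det(\bR,\dot\bR)\,dt=\oint\det(\bE,\dot\bE)\,dt-\oint\det(\bP,\dot\bP)\,dt .
\]
The integrals on the right are twice the areas enclosed by $\bE$ and $\bP$, and $K$ has area at most $wD$. Hence
\begin{equation}\label{eq:area}
2\pi(r^*)^2\le\oint\rho^2\dot\theta\,dt=\oint\rho\sin\zeta\,dt\le2wD .
\end{equation}

Consider a time at which $\dot\rho<0$. By \eqref{eq:identities}, $J$ decreases until the next zero of $\dot\rho$, where $\cos\zeta=n$. The function $\sin\zeta\cot^n(\zeta/2)$ is maximal at $\cos\zeta=n$ and equals $1$ at $\pi/2$. So $J\ge r^*$ whenever $\dot\rho<0$.

Put $\sigma:=n/(1+n)$. Since $\cot(\zeta/2)=\sin\zeta/(1-\cos\zeta)$, the inequality $J\ge r^*$ is the first inequality in
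\[
\rho\sin\zeta\ge(r^*)^{1-\sigma}\rho^{\sigma}(1-\cos\zeta)^{\sigma}\ge(r^*)^{1-\sigma}\rho^\sigma\,\frac{-\dot\rho}{1+n}.
\]
The second holds because $0<-\dot\rho/(1+n)\le\min\{1,1-\cos\zeta\}$. The resulting inequality between the outer terms is trivial when $\dot\rho\ge0$. We integrate it from a maximum of $\rho$ to the next time at which $\rho=r^*$, and use \eqref{eq:area}:
\[
2wD\ge\frac{(r^*)^{1-\sigma}\bar\rho^{\,1+\sigma}-(r^*)^2}{1+2n}.
\]
By \eqref{eq:area} again, $(r^*)^{1-\sigma}\bar\rho^{\,1+\sigma}\le(6+1/\pi)wD\le7wD$. Equivalently, $r^*\bar\rho^{\,1+2n}\le(7wD)^{1+n}$. Now \eqref{eq:rhomax} and $49\pi^3<1520$ finish the proof.
\end{proof}

\begin{remark}
For an ellipse centered at the origin, uniqueness forces $\bP^*(t+L/2)=-\bP^*(t)$, so $\bP^*$ is the periodic solution of \cite[Theorem~11]{Yoshihara}. Theorem~\ref{thm:separation} also shows that every classical solution is either captured or persistently evading in the sense of \cite[Definition~1]{Yoshihara}. That dichotomy was left undecided there.
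\end{remark}

\subsection{A Contraction Rate for All Convex Paths}
In the next two lemmas $\bE$ is an oval and $\bP(0)\in\inte K$. By Proposition~\ref{prop:nocapture}, the equations of Section~\ref{sec:system} hold for all $t\ge0$.

\subsubsection{Damping of an arbitrary perturbation}

\begin{lemma}\label{lem:damping}
For every non-zero solution $\delta$ of \eqref{eq:var} and every $t\ge0$, we have $S(t)\le8Q(t)+12$.
\end{lemma}

\begin{proof}
Cut $[0,t]$ at the finitely many times when $\psi\in\pi\mathbb{Z}$. On each piece, subtract a multiple of $\pi$ so that $0\le\psi\le\pi$. On every piece except possibly the first and the last, $\psi$ goes from $0$ to $\pi$. On a piece, define the Lipschitz function
\[
G:=-2\cos\bigl(\min\{\xi,\pi\}\bigr)+\Bigl(\psi-\frac\pi2\Bigr)_+,\qquad\xi:=\zeta+2\psi .
\]
Its values lie in $[-2,2+\pi/2]$, an interval of length less than $6$. Write $s=\sin\zeta$, $p=\sin\psi$ and $q=\sin2\psi$, so that $q^2=4p^2-4p^4$. We claim that, almost everywhere,
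\begin{equation}\label{eq:G}
s^2\le\rho\dot G+8p^2-6p^4 .
\end{equation}
The value $\psi=\pi/2$ is taken at most once on a piece, so three cases remain.

(i) \emph{$\psi>\pi/2$.} Here $\xi>\pi$, so $\rho\dot G=\rho\dot\psi\ge s\ge s^2$ by \eqref{eq:polar}. Also $8p^2-6p^4\ge0$.

(ii) \emph{$\psi<\pi/2$ and $\xi\ge\pi$.} Here $G=2$, so $\dot G=0$ almost everywhere on this set. If $\psi\le\pi/4$, then $\zeta\ge\pi-2\psi\ge\pi/2$, and $s^2\le q^2\le8p^2-6p^4$. If $\psi>\pi/4$, then $s^2\le1\le2p^2\le8p^2-6p^4$.

(iii) \emph{$\xi<\pi$.} Here $q\ge0$. By \eqref{eq:system} and \eqref{eq:polar},
\[
\rho\dot\xi=\kappa\rho+s-nq\ge s-q .
\]
The inequality $|\sin(x+y)|\le|\sin x|+|\sin y|$, applied to $\xi=\zeta+2\psi$ and to $\zeta=\xi-2\psi$, gives $|\sin\xi-s|\le q$. Therefore
\[
\rho\dot G\ge2(s-q)\sin\xi\ge2s(s-q)-2q|s-q| .
\]
For $s\ge q$ the right-hand side equals $s^2-2q^2+(s-2q)^2$, and for $s<q$ it equals $2s^2-2q^2$. In both cases $s^2\le\rho\dot G+2q^2$, which implies \eqref{eq:G}.

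Divide \eqref{eq:G} by $\rho$ and integrate over a piece. The increment of $S-8Q$ is at most $6-6\int p^4\rho^{-1}dt$. If $\psi$ goes from $0$ to $\pi$, this is at most $6-9\pi/4<0$ by \eqref{eq:halfturn}. There are at most two other pieces, and each contributes at most $6$.
\end{proof}

\subsubsection{Turning of the line of sight}

\begin{lemma}\label{lem:growth}
For every $t\ge0$, we have $S(t)\ge\dfrac{\nu t}{2L}-2$.
\end{lemma}

\begin{proof}
\textbf{Case 1: $\nu\ge1/4$.} The function $Z-D\cos\zeta=n\rho-(D-\rho)\cos\zeta$ takes values in $[-D,D]$. By \eqref{eq:identities} its derivative is
\[
\nu^2+(D-\rho)\kappa\sin\zeta-D\dot S\ge\nu^2-D\dot S .
\]
Hence $S(t)\ge\nu^2t/D-2\ge2\nu^2t/L-2$, which suffices.

\textbf{Case 2: $\nu<1/4$.} Let $k$ be the least positive integer with $(2k-1)\nu\ge3/5$. Then
\[
2k+1<\frac3{5\nu}+4<\frac8{5\nu}.
\]
We show that $S$ increases by more than $4/5$ on every interval of length $(2k+1)L$. This gives $S(t)\ge\frac45\bigl(\frac{5\nu t}{8L}-1\bigr)$, and hence the lemma.

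After a shift of time, suppose to the contrary that $S((2k+1)L)\le4/5$. Then $V:=S+1/5$ takes values in $[1/5,1]$ on $[0,(2k+1)L]$.

In one lap the evader returns to its position and the pursuer moves by at most $nL$. So
\[
\int_{2kL}^{(2k+1)L}\cos\zeta\,dt=\rho((2k+1)L)-\rho(2kL)+nL\ge0,
\]
and $\cos\zeta(t_*)\ge0$ at some time $t_*$ of this last lap. By \eqref{eq:identities}, $\cos\zeta-S$ is non-increasing. Therefore $\cos\zeta-S\ge-4/5$ on $[0,2kL]$, that is, $1+\cos\zeta\ge V$. On this interval,
\[
\frac d{dt}(\rho V)=(\cos\zeta-n)V+\sin^2\zeta=(1-n)V+(1-\cos\zeta)(1+\cos\zeta-V)\ge\frac{1-n}5\ge\frac{\nu^2}{10}.
\]
Thus $\rho V\ge\nu^2t/10$, and $V\dot V=\rho V\dot\theta^2\ge\nu^2t\,\dot\theta^2/10$.

Since $0<\zeta<\pi$, we have $\theta(2kL)-\theta(kL)\ge(2k-1)\pi$. Integration over $[kL,2kL]$ and the Cauchy--Schwarz inequality now give
\[
\frac{12}{25}\ge\Bigl[\frac{V^2}2\Bigr]_{kL}^{2kL}\ge\frac{\nu^2}{10}\int_{kL}^{2kL}t\,\dot\theta^2\,dt
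\ge\frac{\nu^2(2k-1)^2\pi^2}{10\log2}\ge\frac{9\pi^2}{250\log2}>\frac12 .
\]
This is a contradiction.
\end{proof}

\subsubsection{The uniform estimate}

\begin{theorem}[shape-independent rate]\label{thm:rate}
Let $\bE$ be a convex path and $0<n<1$.
\begin{enumerate}
\item[\textup{(i)}] If $\bP_1(0),\bP_2(0)\in K$, then for all $t\ge0$
\[
|\bP_1(t)-\bP_2(t)|\le6\exp\Bigl(-\frac{n\nu}{16}\,\frac tL\Bigr)|\bP_1(0)-\bP_2(0)| .
\]
\item[\textup{(ii)}] If $\bP(0)\in\mathbb{R}^2$ is arbitrary and $\eta_0:=\dist(\bP(0),K)$, then for all $t\ge0$
\[
|\bP(t)-\bP^*(t)|\le\bigl(6D+\eta_0e^{\eta_0/D}\bigr)\exp\Bigl(-\frac{n\nu}{17}\,\frac tL\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For an oval, the map $\bP(0)\mapsto\bP(t)$ is continuously differentiable on $\inte K$, since no capture occurs. Lemmas~\ref{lem:damping} and~\ref{lem:growth} give
\[
Q(t)\ge\frac{\nu t}{16L}-\frac74
\]
for every initial point in $\inte K$ and every $\delta\ne0$. By \eqref{eq:polar}, the derivative of the map has norm at most $e^{7/4}e^{-n\nu t/(16L)}$. Since $e^{7/4}<6$ and $\inte K$ is convex, (i) holds on $\inte K$. By \eqref{eq:stable} it extends to all convex paths and then to initial points on $\partial K$.

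(ii) Let $\bP_1$ be the pursuit curve that starts at time $t/33$ from the point of $K$ nearest to $\bP(t/33)$. Lemma~\ref{lem:basic} gives
\[
|\bP(t)-\bP_1(t)|\le\eta_0e^{\eta_0/D}e^{-2nt/(33L)} .
\]
Part (i), applied from time $t/33$, gives $|\bP_1(t)-\bP^*(t)|\le6De^{-2n\nu t/(33L)}$. Add the two bounds and use $2/33>1/17$.
\end{proof}

\subsection{The Floquet Multipliers and Optimality}
For a planar path with $r^*>0$, let $m_1,m_2$ be the eigenvalues of $M$ and put
\[
\Lambda:=-\log\max\{|m_1|,|m_2|\},\qquad I:=\oint\frac{dt}{\rho^*}.
\]
Thus $\Lambda$ is the asymptotic rate of convergence per lap. Liouville's formula applied to \eqref{eq:var} gives $m_1m_2=e^{-nI}$, as in \cite[Proposition~12]{Yoshihara}. Along the periodic curve we can obtain better constants than those of Theorem~\ref{thm:rate}.

\begin{theorem}[bounds for the multipliers]\label{thm:floquet}
For every convex path and $0<n<1$:
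\begin{enumerate}
\item[\textup{(i)}] $m_1m_2\le e^{-2\pi n/\nu}$, with equality if and only if the path is a circle;
\item[\textup{(ii)}] $\displaystyle\Lambda\ge\Lambda_0(n):=\min\Bigl\{\frac{\pi n}2,\ \frac{2\pi\nu}{1+n}\Bigr\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work along $\bP^*$ and omit the stars.

(i) For any convex path, $\rho>0$ and $\theta$ are Lipschitz, and $\dot\rho+n+i\rho\dot\theta=\dot\bE e^{-i\theta}$ almost everywhere. The angle $\theta$ increases by $2\pi$ per lap; this holds for ovals and passes to the limit by Corollary~\ref{cor:continuity}. Hence
\[
nI+2\pi i=\oint\dot\bE e^{-i\theta}\,\frac{dt}\rho .
\]
Taking moduli gives $n^2I^2+4\pi^2\le I^2$, that is, $I\ge2\pi/\nu$.

Equality forces $\dot\bE e^{-i\theta}$ to be constant almost everywhere, with value $n+i\nu$. Then $\rho$ and $\dot\theta$ are constant, so $\dot\bE$ turns at a constant rate and the path is a circle. Conversely, on the unit circle the periodic solution of \eqref{eq:system} is $\rho=\nu$, $\cos\zeta=n$, and $I=2\pi/\nu$.

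(ii) By Corollary~\ref{cor:continuity} we may assume that $\bE$ is an oval. If the multipliers are not real, then $\Lambda=nI/2\ge\pi n/\nu\ge\Lambda_0$.

Otherwise let $m$ be either multiplier, and let $\delta\ne0$ solve \eqref{eq:var} with $\delta(t+L)=m\delta(t)$. Then $-\log|m|=nQ(L)$. The difference $\psi(t+L)-\psi(t)$ is a constant multiple of $\pi$. It is not negative, because multiples of $\pi/2$ are crossed only upwards. If it is positive, \eqref{eq:halfturn} gives $-\log|m|\ge\pi n/2$.

It remains to treat periodic $\psi$, in which case $m>0$. Since $\dot\psi>0$ whenever $\sin\psi\cos\psi\le0$, a periodic $\psi$ avoids the multiples of $\pi/2$ and satisfies $\sin\psi\cos\psi>0$. Replacing $\delta$ by $-\delta$ if necessary, we may assume $0<\psi<\pi/2$. Put
\[
X:=\langle\delta,\dot\bE+n\bu\rangle=|\delta|\bigl(\cos(\zeta+\psi)+n\cos\psi\bigr).
\]
We have $\langle\dot\delta,\bu\rangle=0$ and $\langle\dot\delta,\dot\bE\rangle=n|\delta|\sin\psi\sin\zeta/\rho=-n\langle\delta,\dot\bu\rangle$. Therefore
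\begin{equation}\label{eq:X}
\dot X=\langle\delta,\ddot\bE\rangle=-\kappa|\delta|\sin(\zeta+\psi).
\end{equation}

\emph{The function $X$ is positive.} At a zero of $X$ we have $\cos(\zeta+\psi)=-n\cos\psi>\cos(\pi+\psi)$. Since $0<\zeta+\psi<\pi+\psi$, this forces $\zeta+\psi<\pi$, and so $\dot X<0$. Thus $X$ has at most one zero. As $X(t+L)=mX(t)$, it has none.

Suppose that $X<0$. The function $Y:=\langle\delta,\bE-\bP\rangle=\rho|\delta|\cos\psi$ is positive and satisfies
\[
\dot Y=\langle\delta,\dot\bE-n\bu\rangle=X-\frac{2nY}{\rho}<-\frac{2nY}\rho .
\]
Integration gives $-\log m>2nI$. This contradicts $-\log m=nQ(L)\le nI$.

\emph{The decay of $X$.} Positivity of $X$ means that $\cos\zeta+n>\sin\zeta\tan\psi>0$. In particular $Z>0$. By \eqref{eq:X},
\[
-\frac{\dot X}X=\kappa\,\frac{\sin\zeta+\cos\zeta\tan\psi}{\cos\zeta+n-\sin\zeta\tan\psi}\ge\frac{\kappa\sin\zeta}{\cos\zeta+n};
\]
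after clearing denominators, the inequality reads $(1+n\cos\zeta)\tan\psi\ge0$. The derivatives of $\log Z$ and of $\log(\cos\zeta+n)$ have integral zero over a period. So \eqref{eq:identities} gives the two equalities in
\[
-\log m\ge\oint\frac{\kappa\sin\zeta}{\cos\zeta+n}\,dt=\oint\frac{\nu^2}{Z}\,dt=\oint\frac{\sin^2\zeta}{Z}\,dt .
\]
Averaging the last two integrals, we obtain
\[
-\log m\ge\oint\frac{\nu\sin\zeta}Z\,dt=\nu\oint\frac{\dot\theta\,dt}{\cos\zeta+n}\ge\frac{2\pi\nu}{1+n}.\qedhere
\]
\end{proof}

Suppose that a planar path with $r^*>0$ and $\bP^*(0)\in\inte K$ satisfies an estimate as in Theorem~\ref{thm:rate}(i), with a factor $Ce^{-\lambda t/L}$. Differentiation at $\bP^*(0)$ gives $\|M^k\|\le Ce^{-\lambda k}$, so $\lambda\le\Lambda$. The next proposition therefore shows that the exponents in Theorems~\ref{thm:rate}(i) and~\ref{thm:floquet}(ii) are optimal up to absolute factors, and that convexity cannot be dropped from either.

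\begin{proposition}[optimality]\label{prop:sharp}
Let $0<n<1$.
\begin{enumerate}
\item[\textup{(a)}] The exponent $\Lambda_\circ(n)$ of the circle satisfies $\Lambda_\circ(n)\le5\pi n\nu$ and $\Lambda_\circ(n)\le2\sqrt5\,\Lambda_0(n)$.
\item[\textup{(b)}] There are real-analytic, star-shaped simple closed paths in the plane, with $r^*>0$ and $\bP^*(0)\in\inte K$, for which $\Lambda$ is arbitrarily small.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) On the unit circle, $\rho^*=\nu$ and $\dot\theta=1$. Put $\gamma:=n/\nu$ and $\delta=(x+iy)e^{i\theta}$. Then \eqref{eq:var} reads $\dot x=y$, $\dot y=-x-\gamma y$; this linearization is known \cite{Yoshihara}. Hence
\[
\Lambda_\circ=\pi\gamma\quad\Bigl(n\le\frac2{\sqrt5}\Bigr),\qquad
\Lambda_\circ=\frac{4\pi}{\gamma+\sqrt{\gamma^2-4}}\le\frac{4\pi}\gamma\quad\Bigl(n\ge\frac2{\sqrt5}\Bigr).
\]
Divide $\Lambda_\circ$ by $\pi n\nu$, by $\pi n/2$ and by $2\pi\nu/(1+n)$. In the two ranges of $n$, the three quotients are at most
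\[
\Bigl(\frac1{\nu^2},\ \frac2\nu,\ \frac n{2(1-n)}\Bigr)\qquad\text{and}\qquad
\Bigl(\frac4{n^2},\ \frac{8\nu}{n^2},\ \frac{2(1+n)}n\Bigr),
\]
respectively. The first triple increases with $n$ and the second decreases. At $n=2/\sqrt5$ both equal $(5,\,2\sqrt5,\,2+\sqrt5)$, and $2+\sqrt5<2\sqrt5$.

(b) Fine wiggles reduce the evader's effective speed. Fix $v\in(n,1)$, and choose $A>0$ with
\[
\int_0^{2\pi}\sqrt{1+A^2\cos^2x}\,dx=L:=2\pi/v .
\]
For integers $j>A$, the curve $x\mapsto(1+Aj^{-1}\sin jx)e^{ix}$ is analytic, simple and star-shaped, and its length tends to $L$. Rescale it to length exactly $L$, and let $\bE_j$ be its arc-length parametrization starting at $x=0$.

By $j$-fold symmetry, the polar angle of $\bE_j$ equals $vt$ whenever $t$ is a multiple of $L/j$. It is monotone in between, so $\bE_j(t)\to e^{ivt}$ uniformly. After the time change $t\mapsto vt$, pursuit of $e^{ivt}$ at speed $n$ is pursuit on the unit circle with ratio $n/v<1$. Its unique periodic curve lies strictly inside the circle.

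By Corollary~\ref{cor:continuity}, for large $j$ we have $r_j^*>0$ and $\bP^*_j(0)\in\inte K_j$, and the exponent of $\bE_j$ tends to $\Lambda_\circ(n/v)$. By (a), this limit tends to $0$ as $v\downarrow n$.
\end{proof}

\section{Comparison with Simulation Results}\label{sec:comparison}
We ran no new simulations, and no proof above depends on numerical data. For the ellipse $a=1$, $b=0.5$ with $n=0.5$, the values reported in \cite[Section~5]{Yoshihara} give an independent check.

Over half a lap, the reported integral of $1/\rho^*$ is $4.125894$. Hence $I\approx8.252$, above the circular value $2\pi/\nu\approx7.255$, as Theorem~\ref{thm:floquet}(i) requires. The reported half-lap multipliers are $-0.32978$ and $-0.38534$. They give $\Lambda\approx1.907$, against the guaranteed value $\Lambda_0=\pi/4\approx0.785$. Finally, $r^*\approx0.429$ and $w^{1+n}/D^n\approx0.707$. In this example the scale in Theorem~\ref{thm:separation} is close to the true value, while the numerical constants are very conservative.

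\section{Conclusion}
Convergence of a slower pursuer to a unique periodic curve is not special to the ellipse. With pursuit continued through captures, it holds at an exponential rate for every locally injective closed rectifiable path and every initial position. Convexity of a planar path adds uniformity. The rate per lap is then at least a constant times $n\sqrt{1-n^2}$, however thin or angular the path may be. The least separation does depend on the shape, and for fixed $n$ it has the order $w^{1+n}/D^n$.

\section{Future Work}
Three questions remain. First, the infimum of $\Lambda$ over convex paths is determined here only within a factor $2\sqrt5$, and we do not know for which $n$, if any, the circle attains it. Second, the two constants in Theorem~\ref{thm:separation} are far apart, especially as $n$ approaches $0$ or $1$. The exact value of $r^*$ for the ellipse, also asked for in \cite{Yoshihara}, is not found here. Third, for non-convex paths we have no criterion that decides whether the periodic pursuit curve meets the evader.

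\end{document}
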